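# Convergence and Optimization of Successive Overrelaxation for Convection–Diffusion Equations with Variable Velocity

Claude

*Autonomous unpublished manuscript*

We study point successive overrelaxation for the centered five-point approximation of a plane convection–diffusion equation with Dirichlet conditions, the mesh being refined at fixed cell Reynolds and Courant numbers. To each $C^1$ velocity field we attach a compact set $K$ which asymptotically contains the Jacobi spectrum. We prove that the convex hull of the spectrum converges to that of $K$ under a transversality condition and a genericity condition. The latter holds almost surely after an arbitrarily small, smooth, divergence-free random change of the field. Under these conditions we obtain the exact limits of the spectral radius, of the convergence interval and of the optimal rate. The limits depend on circulation along closed curves, and the factor that is optimal for frozen coefficients can make the method diverge.

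## 1. INTRODUCTION

For a consistently ordered linear system, the best relaxation factor is determined by the Jacobi eigenvalues. When these are complex, it can be computed by the algorithms of Young and Eidson [17] and of Rigal [13]. Rigal was motivated by the vorticity equation, whose coefficients are variable and whose spectrum is unknown. He replaced it by constant-coefficient spectra, and named the determination of the true spectrum as the remaining difficulty. We take up that problem.

In a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, consider

$$\frac{\partial\zeta}{\partial t}=\frac1{R_e}\Delta\zeta-u\cdot\nabla\zeta,\qquad \zeta\text{ given on }\partial\Omega. \tag{1}$$

Let $\Delta x=1/N$ and $\Lambda_N=\{k\in\mathbb Z^2:k/N\in\Omega\}$. The implicit centered scheme has a Jacobi matrix $B=B_N$ whose only nonzero entries are

$$B_{k,k\pm e_j}=c\,(1\mp U_{j,k}),\qquad j=1,2, \tag{2}$$

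where $U_{j,k}=U_j(k/N)$ and

$$c=\frac{a}{1+4a},\qquad a=\frac{\Delta t}{R_e\Delta x^2},\qquad U=(U_1,U_2)=\frac{R_e\Delta x}{2}\,u .$$

We let $N\to\infty$ with $a>0$ and $U\in C^1(\mathbb R^2,\mathbb R^2)$ fixed. The size of $U$ is arbitrary.

Let $\mathscr L_\omega$ be the overrelaxation matrix for a consistent ordering, such as the natural or red–black one. We use the following facts [13, 16].

—The spectral radius $\rho(\mathscr L_\omega)$ is the maximum of $R(\omega,\mu)$ over the eigenvalues $\mu$ of $B$, where $R(\omega,\mu)$ is the larger modulus of the roots $\lambda$ of

$$(\lambda+\omega-1)^2=\omega^2\mu^2\lambda. \tag{3}$$

—For $0<\omega<2$, the nonempty sublevel sets of $R(\omega,\cdot)$ are filled ellipses centered at $0$. The level $1$ has real and imaginary semi-axes $1$ and $2/\omega-1$.

Freezing the velocity at a point $x$, on a large rectangular grid, gives the limiting spectrum

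$$\Sigma(x)=2c\,(1-U_1(x)^2)^{1/2}[-1,1]+2c\,(1-U_2(x)^2)^{1/2}[-1,1]. \tag{4}$$

Put $\Sigma=\bigcup_{x\in\bar\Omega}\Sigma(x)$. The set that must replace $\Sigma$ is defined as follows. For real $u,p$, let $E(u,p)$ be the filled, possibly degenerate, ellipse centered at $0$ with real and imaginary semi-axes

$$2c\,|\cosh p-u\sinh p|,\qquad 2c\,|\sinh p-u\cosh p|. \tag{5}$$

For $p\in\mathbb R^2$ let $W(x,p)=E(U_1(x),p_1)+E(U_2(x),p_2)$, and set

$$K=\bigcap_{\varphi\in C^1(\mathbb R^2)}\ \bigcup_{x\in\bar\Omega}W(x,\nabla\varphi(x)). \tag{6}$$

We shall prove:

—For every field, $\limsup\rho(\mathscr L_\omega)\le\max_{\mu\in K}R(\omega,\mu)$.

—The limit exists and equals this bound if $U_1,U_2$ take the values $\pm1$ only transversally and the genericity condition (G) of Section 3 holds. That condition holds almost surely after one small smooth divergence-free random field, the same for all $N$, is added to $U$.

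Frozen coefficients also underlie the local factors of Ehrlich [6] and of Botta and Veldman [3]. Elman and Golub [7] proved convergence bounds for line methods with separable coefficients. For Markov generators, Kolchinsky, Ohga and Ito [12] enclose the spectrum in an ellipse determined by products around cycles. These last two results are upper bounds.

Formula (6) is modeled on the intersection over exponential scalings that describes the limiting spectrum of a banded Toeplitz matrix, due to Schmidt and Spitzer [14]. Wang, Song and Wang [15] proposed a multidimensional version for constant coefficients. That circulation around a ring produces complex eigenvalues is familiar from Hatano and Nelson [11]. In one dimension, limiting eigenvalue distributions are known for certain variable-coefficient matrices with dense noise [2] or tridiagonal noise [10]. A limiting distribution does not settle our question, since a single eigenvalue can cause divergence. Moreover, we allow only the velocity to be perturbed.

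Throughout, $C$ and $\kappa$ are positive constants independent of $N$, which may change from line to line. *Weighting* a matrix $A$ by a real vector $\phi$ means replacing $A_{kl}$ by $A_{kl}e^{\phi_l-\phi_k}$. This preserves eigenvalues, principal minors and products of entries around cycles.

## 2. THE SINGLE-POINT PROBLEM

We first fix $x\in\bar\Omega$. Let $s$ range over $\pm e_1,\pm e_2$, and put

$$b_{\pm e_j}(x)=c(1\mp U_j(x)),\qquad \beta_s=b_s(x)e^{p\cdot s}.$$

The matrix frozen at $x$, weighted by $\phi_k=p\cdot k$, has the symbol $\sum_s\beta_se^{is\cdot\theta}$.

**LEMMA 1.** (a) *$W(x,p)$ is convex and symmetric about both axes. It contains $\Sigma(x)$ and all values of the symbol, and each of its boundary points is such a value. If $z\notin W(x,p)$, then $|\beta_s|\le C+|z|$.*

(b) *For $\sigma>0$ and a suitable choice of signs,*
$$W(x,p+(\pm\sigma,\pm\sigma))\supset(1+\sigma^2/2)\,W(x,p).$$

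(c) *If $0<\tau<1$ and $\tau z\notin W(x,p)$, then $\operatorname{dist}(z,W(x,p))\ge(1-\tau)m(z)$, where $m(z)$ is the least nonzero number among $|\operatorname{Re}z|,|\operatorname{Im}z|$.*

(d) *The set $H(x,z)=\{p:z\notin W(x,p)\}$ is open and convex. The function $1/(z-\sum_sb_s(x)w^s)$ has a single Laurent expansion valid for $(\log|w_1|,\log|w_2|)\in H(x,z)$.*

*Proof.* (a) The curve $\beta_{e_j}e^{i\theta_j}+\beta_{-e_j}e^{-i\theta_j}$ is the boundary of $E(U_j(x),p_j)$. Its foci are $\pm2c(1-U_j^2)^{1/2}$, and a boundary point of a sum of two sets is a sum of boundary points. Let $A\ge A'$ be the moduli of $\beta_{\pm e_j}$. The semi-axes are $A\pm A'$, so $z\notin W$ implies $A-A'\le|z|$. Also $AA'=c^2|1-U_j^2|$, so $A'\le C$.

(b) Choose the sign that changes $A,A'$ into $Ae^\sigma,A'e^{-\sigma}$. The major semi-axis increases by at least $A(e^\sigma+e^{-\sigma}-2)\ge(A+A')\sigma^2/2$. The minor one increases by at least $A(e^\sigma-1)\ge(A-A')\sigma^2/2$. The directions of the axes do not change.

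(c) A point of $W$ at smaller distance from $z$ would have real and imaginary parts at least as large in modulus as those of $\tau z$. Convexity and symmetry would then give $\tau z\in W$.

(d) The *amoeba* of a Laurent polynomial is the image of its zero set under $w\mapsto(\log|w_1|,\log|w_2|)$. Each component of its complement is convex and carries one Laurent expansion of the reciprocal [9, Chap. 6, §1]. By (a), the open set $H(x,z)$ avoids the amoeba and its boundary lies in the amoeba.

It remains to see that $H(x,z)$ is connected. By the proof of (b), $E(u,p)$ shrinks as $p$ moves toward

$$g(u)=\tfrac12\log\left|\frac{1+u}{1-u}\right|\in[-\infty,\infty]. \tag{7}$$

Any two points of $H(x,z)$ can therefore be moved to a common point without leaving it. ∎

By taking intersections in (d), we see that the conditions $\operatorname{dist}(z,W(x,p))\ge d$ and $\operatorname{dist}(z,W(x,p))>d$ also define convex sets of $p$.

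Let $G^x_{kl}$ be the coefficient of $w^{l-k}$ in the expansion of (d), and define

$$(D_jf)_k=c\,(f_{k+e_j}-f_{k-e_j}).$$

The next lemma says that weights near the boundary of $H(x,z)$ use up all the exponential decay of $D_jG^x$ in some direction.

**LEMMA 2.** *Let $I\subset\mathbb C\setminus\{0,\pm4c\}$ be compact and let $\eta>0$ be small enough. If $z\in I$, $x\in\bar\Omega$ and $\operatorname{dist}(z,W(x,p))=\eta$, then there are $j$ and $v\in\mathbb Z^2$ such that*

$$\eta^{-1/10}\le|v|\le\eta^{-2},\qquad |(D_jG^x)_{0v}|\,e^{p\cdot v}\ge\kappa\,e^{|p_j|}\eta^3. \tag{8}$$

*Proof.* Put $h(\theta)=z-\sum_s\beta_se^{is\cdot\theta}$ and $d_j(\theta)=c(w_j-w_j^{-1})$, where $w_j=e^{p_j+i\theta_j}$. By Lemma 1(a), the $\beta_s$ are bounded and $\min|h|=\eta$.

At a minimum point of $|h|$, the numbers $d_1,d_2$ cannot both be small. Otherwise $w$ would be near $(\pm1,\pm1)$, and $z$ would be near $0$ or $\pm4c$. Since also $|d_j|\ge c(e^{|p_j|}-1)$, some $j$ satisfies $|d_j|\ge\kappa e^{|p_j|}$ at that point. The Fourier coefficients of $f=e^{-|p_j|}d_j/h$ are

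$$\hat f(v)=e^{-|p_j|}(D_jG^x)_{0v}\,e^{p\cdot v},$$

and $\sum_v|\hat f(v)|\ge\max|f|\ge\kappa/\eta$.

The function $f$ is holomorphic and bounded by $C/\eta$ for $|\operatorname{Im}\theta|\le\kappa\eta$. Hence the terms with $|v|>\eta^{-2}$ contribute $o(1)$ to this sum.

Next, $\int|h|^{-1/4}d\theta\le C$. Indeed, on each line $\theta+(t,t)$, $|h|$ is the modulus of a polynomial of degree at most two in $e^{it}$, one of whose coefficients is $z$. It is thus at least $\frac12|z|\prod_r|e^{it}-r|/\max(1,|r|)$, the product being over the roots, and the Cauchy–Schwarz inequality applies. It follows that $|\hat f(v)|\le C\eta^{-3/4}$. The terms with $|v|<\eta^{-1/10}$ therefore contribute $O(\eta^{-19/20})$.

The remaining $O(\eta^{-4})$ terms have sum at least $\kappa/\eta$, which gives (8). ∎

## 3. THE VARIABLE-COEFFICIENT PROBLEM

The set $K$ is compact, symmetric about both axes and star-shaped about $0$. It contains $\Sigma$. Taking $\varphi=0$ in (6) shows that $|\operatorname{Re}z|\le4c<1$ on $K$. We call $z\in K$ an *outer point* if $z\neq0$ and $tz\notin K$ for all $t>1$.

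From now on we allow real nodal values $U_{j,k}=U_j(k/N)+O(1/N)$ in (2). The polynomial $P(z)=\det(z-B)$ is affine in each nodal value. For a set $S$ of pairs $(j,k)$, let $\partial_SP$ be its mixed derivative with respect to the corresponding values. We introduce two conditions.

**(T)** For $j=1,2$, $\nabla U_j\ne0$ at every point of $\bar\Omega$ where $|U_j|=1$.

**(G)** For each $r>0$, all large $N$ and all nonempty $S$,

$$\int_{|z|<r}\left|\frac{\partial_SP}{P}\right|^{1/2}d^2z\le\exp(|S|\log^3N). \tag{9}$$

Condition (T) is stable under small $C^1$ perturbations. By Sard's theorem, it holds for almost every multiple of a $C^2$ field.

To produce (G), let $\xi_{N,j,k}$ be independent and uniform on $[-1,1]$, and let $\delta_N=\varepsilon\exp(-\log^2N)$ with $\varepsilon>0$. Choose a smooth function $\chi$, equal to $1$ near $0$ and supported in $|x|<1/2$. Define the random streamfunction

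$$\Theta(x)=\sum_{N\ge1}\sum_{k\in\Lambda_N}\frac{\delta_N}{N}\,\chi(Nx-k)\,\big[\xi_{N,1,k}(Nx_2-k_2)-\xi_{N,2,k}(Nx_1-k_1)\big]. \tag{10}$$

It is smooth, and $\|\Theta\|_{C^m}\le C_m\varepsilon$ for every $m$.

**THEOREM 1.** (a) *Every neighborhood of $K$ contains the spectrum of $B_N$ for all large $N$.*

(b) *Under* (T) *and* (G), *the distance from each outer point of $K$ to the spectrum of $B_N$ tends to zero. The convex hull of the spectrum converges to that of $K$ in the Hausdorff distance.*

(c) *If $U$ satisfies* (T), *both conditions hold almost surely in each of the following cases.*

(i) *The nodal values are $U_j(k/N)+\delta_N\xi_{N,j,k}$.*

(ii) *The field is replaced by $U+(\partial_2\Theta,-\partial_1\Theta)$, with $\varepsilon$ small enough, and its exact nodal values are used. Here $K$ is the set attached to the new field.*

The idea for (b) is as follows. If a disk about an outer point contained no eigenvalue, products of resolvent entries around closed polygons would decay at a uniform exponential rate near that point. This spare decay would yield a function $\varphi$ excluding the point from $K$.

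### 3.1. *Upper and Lower Bounds for the Resolvent*

Write $G=(z-B)^{-1}$, and let $G_Q$ be the inverse of the restriction of $z-B$ to $Q\subset\Lambda_N$. When applying $D_j$, we extend vectors by zero.

**LEMMA 3.** *Suppose $\varphi^0\in C^1(\mathbb R^2)$ and $z_1\notin W(x,\nabla\varphi^0(x))$ for all $x\in\bar\Omega$. For $z$ in a small disk about $z_1$, large $N$ and every $Q$, the inverse $G_Q$ exists and*

$$|(G_Q)_{kl}|\,e^{N\varphi^0(l/N)-N\varphi^0(k/N)}\le Ce^{-\kappa|k-l|}. \tag{11}$$

*The same holds, uniformly in $x$ and $Q\subset\mathbb Z^2$, for the matrix frozen at $x$ and the weight $\nabla\varphi^0(x)\cdot k$.*

*Proof.* Let $\nu(x)$ be the unit complex number pointing from the nearest point of $W(x,\nabla\varphi^0(x))$ to $z_1$. It is continuous in $x$. Computing the support function of $W$ gives, with $p=\nabla\varphi^0(x)$,

$$\operatorname{Re}(\bar\nu z_1)-\sum_{j}|\bar\nu\beta_{e_j}+\nu\beta_{-e_j}|=\operatorname{dist}(z_1,W(x,p))\ge d>0.$$

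Weight $z_1-B$ by $N\varphi^0(k/N)$ and multiply row $k$ by $\bar\nu(k/N)$. The Hermitian part of the result has diagonal entries $\operatorname{Re}(\bar\nu z_1)$. Its entries $(k,k\pm e_j)$ have modulus $\frac12|\bar\nu\beta_{e_j}+\nu\beta_{-e_j}|+o(1)$. It is therefore diagonally dominant with margin $d-o(1)$.

A margin $d/2$ survives restriction to $Q$, a small change of $z_1$, and an additional weight $\kappa|\cdot-k|$ with $\kappa$ small. The inverse then has norm at most $2/d$, and its entry $(k,l)$ gives (11). This last step is the argument of Combes and Thomas [4]. The frozen case is identical. ∎

Since $\|B_N\|\le C$, Theorem 1(a) follows by a finite covering. We always take the disk of Lemma 3 so small that $\operatorname{dist}(z,W(x,\nabla\varphi^0(x)))\ge d/2$ on it. Note that (11) also holds for $D_jG$.

Now put

$$\eta=N^{-1/50},\qquad L=\lceil N^{1/2}\rceil,$$

and call $x$ *regular* if $|1-U_j(x)^2|\ge\eta$ for $j=1,2$.

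**LEMMA 4.** *Let $I$ be a compact subset of the disk of Lemma 3, not containing $\pm4c$, and let $\Omega'\subset\Omega$ be compact. For large $N$, if $z\in I$, $x\in\Omega'$ is regular and $\operatorname{dist}(z,W(x,p))=\eta$, then there are $j$ and $v$, with $\eta^{-1/10}\le|v|\le\eta^{-2}$, such that*

$$|(D_jG)_{k,k+v}|\,e^{p\cdot v}\ge\eta^4\qquad\text{whenever }|k-Nx|\le2L. \tag{12}$$

*Proof.* Since $0\in K$, Lemma 2 applies. It suffices to prove

$$|G_{kl}-G^x_{kl}|\,e^{p\cdot(l-k)}\le C\eta^{22}\qquad(|k-Nx|\le3L,\ |l-k|\le2\eta^{-2}), \tag{13}$$

because applying $D_j$ multiplies this error by at most $2ce^{|p_j|}$.

Let $Q$ be the set of lattice points within $5L$ of $Nx$. By Lemma 1(a) and regularity, $e^{p\cdot s}\le C/\eta$. Restrict the true and frozen matrices to $Q$, and weight both by $p\cdot k$. They differ in norm by at most $CL/(N\eta)$. The numerical range of the frozen one lies in $W(x,p)$, so its resolvent has norm at most $1/\eta$. The two weighted resolvents therefore differ by at most $C\eta^{-3}L/N\le C\eta^{22}$.

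To remove the restriction, use

$$G_{kl}-(G_Q)_{kl}=\sum_{k'\in Q,\ l'\notin Q}(G_Q)_{kk'}B_{k'l'}G_{l'l}$$

and its frozen counterpart. By Lemma 3, each contributes at most $CL\exp(-\kappa L+C\eta^{-2}\log N)$ to (13). This is negligible. ∎

### 3.2. *Smoothing a Weight*

The weight that we shall construct may have an unbounded gradient near the curves $|U_j|=1$. Condition (T) allows us to smooth it.

**LEMMA 5.** *Assume* (T). *If $\psi\in H^1_{\rm loc}(\Omega)$ and $\operatorname{dist}(z,W(x,\nabla\psi(x)))\ge4d>0$ almost everywhere, then $z\notin K$.*

*Proof.* We need two properties of the ellipses, for $u$ in a bounded set.

(α) If $\vartheta>0$ is small, then $E(u,(1-\vartheta)p)$ lies within $d/2$ of $E(u,p)$ for all $p$. For bounded $p$ this is continuity. For large $|p|$, one of the two coefficients is small in both ellipses. Both are then close to disks, and the first disk is the smaller.

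(β) Given $u_0$ and $C$, if $u$ is close enough to $u_0$ and $E(u,p)$ has diameter at most $C$, then $E(u_0,p)$ lies within $d/2$ of $E(u,p)$. For bounded $p$ this is again continuity. Large positive $p$ can occur only when $u_0=1$, and then $E(u_0,p)$ is a small disk about $0$. The case of negative $p$ is symmetric.

Fix $\vartheta$ as in (α). Lemma 1(a) gives

$$s\cdot\nabla\psi(y)\le C-\log|b_s(y)|\quad\text{a.e.}, \tag{14}$$

so $\nabla\psi\in L^4(\Omega)$ by (T).

Since $\Omega$ is Lipschitz, there are a smooth vector field $J$ and $\kappa>0$ such that the disk of center $x-rJ(x)$ and radius $\kappa r$ lies in $\Omega$ for $x\in\Omega$ and small $r$ [8, §2.1]. Let $\chi_r$ be a standard mollifier of radius $\kappa r/2$. The function

$$\varphi_r(x)=(1-\vartheta)(\chi_r*\psi)(x-rJ(x))$$

is smooth near $\bar\Omega$.

Suppose $z\in K$. Then there are $r\to0$ and $x_r\to x\in\bar\Omega$ with $z\in W(x_r,\nabla\varphi_r(x_r))$. Put $q_r=(\chi_r*\nabla\psi)(x_r-rJ(x_r))$. Hölder's inequality gives $|q_r|\le Cr^{-1/2}$, so

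$$\nabla\varphi_r(x_r)=(1-\vartheta)q_r+o(1).$$

By (β), for small $r$ the vector $q_r$ is an average of vectors $p$ with $\operatorname{dist}(z,W(x,p))\ge3d$. Convexity and (α) yield

$$\operatorname{dist}(z,W(x,(1-\vartheta)q_r))\ge2d. \tag{15}$$

We reach a contradiction if $x$ can be replaced by $x_r$ in (15) with error $o(1)$. It is enough to show that the coefficients $b_s(x)e^{(1-\vartheta)q_r\cdot s}$ are bounded and change by $o(1)$ under this replacement.

If $b_s(x)\ne0$, this follows from (14). Suppose $b_s(x)=0$. We claim that the mean of $\log_+(|b_s(x_r)|/|b_s(y)|)$ over $|y-x_r|\le Cr$ is bounded. When $|b_s(x_r)|$ exceeds a large multiple of $r$, the ratio is at most $2$. Otherwise we use (T), by which the part of this disk where $|b_s|\le tr$ has area at most $Ctr^2$. This proves the claim.

Thus (14) gives $|b_s(x_r)|e^{q_r\cdot s}\le C$, and

$$|b_s(x_r)|e^{(1-\vartheta)q_r\cdot s}\le C|b_s(x_r)|^\vartheta\to0.\qquad∎$$

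### 3.3. *Eigenvalues near the Outer Points*

The following lemma is akin to the estimates for the structured singular value of [5].

**LEMMA 6.** *If every principal minor of order $m$ of a matrix $A$ has modulus at most $M^m$, for all $m$, then for distinct indices $i_1,\dots,i_r$,*

$$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ri_1}|\le(2r^2M)^r.$$

*Proof.* We may assume that $r\ge2$ and that the product has modulus $\alpha^r>0$. Restrict $A$ to these indices and weight it so that each entry of the cycle has modulus $\alpha$.

Let $y$ have independent components, uniform on the unit circle. Conditioning on all components but the successor of $i$ shows that $|(Ay)_i|<\alpha/r$ has probability at most $1/(2r)$. Hence some $y$ satisfies $|(Ay)_i|\ge\alpha/r$ for all $i$.

Put $\tau_i=-y_i/(Ay)_i$. Then $1+\operatorname{diag}(\tau)A$ is singular. Expanding its determinant in principal minors gives $(1+rM/\alpha)^r\ge2$, whence $\alpha\le2r^2M$. ∎

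*Proof of Theorem 1(b).* Let $z_0$ be an outer point. Suppose that, along a subsequence, $B_N$ has no eigenvalue in $|z-z_0|<2r_0$.

*Step 1: uniform decay around cycles.* Consider the matrix with entries $A_{(j,k),(i,l)}=(D_jG)_{kl}$. Adding $\tau_{j,k}$ to the nodal values multiplies $P$ by $\det(1+\operatorname{diag}(\tau)A)$. The principal minors of $A$ are therefore the ratios $\partial_SP/P$.

These ratios are holomorphic in our disk, so the integrands in (9) are subharmonic there. For distinct sites $k_1,\dots,k_r$, with $k_{r+1}=k_1$, and arbitrary $j_1,\dots,j_r$, put

$$F(z)=\prod_{i=1}^r(D_{j_i}G)_{k_ik_{i+1}},\qquad \ell=\sum_{i=1}^r|k_{i+1}-k_i|.$$

The mean value inequality, (9) and Lemma 6 give, for large $N$,

$$|F(z)|\le M^r\quad\text{for }|z-z_0|<r_0,\qquad M=\exp(3\log^3N).$$

This disk contains points outside $K$. On a fixed small disk about one of them, Lemma 3 gives $|F|\le C^re^{-\kappa\ell}$, since the weights cancel around a cycle. By the two-constants theorem there is $\gamma>0$, independent of $N$ and of the cycle, such that

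$$|F(z)|\le M^re^{-\gamma\ell}\qquad\text{for }|z-z_0|\le r_0/2. \tag{16}$$

*Step 2: choice of $z$.* Put $\sigma=\gamma/4$. Choose $1<t_1<t_2<1+\sigma^2/2$ so that the segment $I=[t_1,t_2]z_0$ lies in the disk of (16) and satisfies the assumptions of Lemma 4 for some $\varphi^0$. Constants may now depend on $I$, but $\gamma$ does not.

For neighboring sites $k,k\pm e_j\in\Lambda_N$, consider the function $z(D_jG)_{k,k\pm e_j}$. It takes the value $\pm c$ at infinity. By Lemma 3, for large $N$ all these functions are holomorphic and uniformly bounded on a connected neighborhood of the ray $[t_1,\infty]z_0$ in the Riemann sphere. They form a normal family, no limit of which vanishes identically.

By Hurwitz's theorem, each has a bounded number of zeros near $I$, and is uniformly bounded below on $I$ after division by the corresponding linear factors. There are $O(N^2)$ such zeros in all. Choose $z=z_N\in I$ at distance at least $\kappa N^{-2}$ from them. At this point

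$$|(D_jG)_{k,k\pm e_j}|\ge N^{-C}. \tag{17}$$

*Step 3: a discrete weight.* Give the arc $k\to l$ the value $M^{-1}e^{\gamma|k-l|}\max_j|(D_jG)_{kl}|$. By (16), all products around cycles are at most $1$. Let $e^{\phi_k}$ be the largest product along a path starting at $k$, the empty path included. Then

$$|(D_jG)_{kl}|\,e^{\phi_l-\phi_k}\le Me^{-\gamma|k-l|}. \tag{18}$$

By (17), the values of $\phi$ at neighboring sites differ by $O(\log^3N)$.

Choose a smooth $\pi\ge0$, supported in $[-1,1]^2$, whose integer translates sum to $1$. Put

$$\Phi(X)=\sum_kL^{-2}\pi\!\left(\frac{X-k}{L}\right)\phi_k .$$

For $X/N$ in a fixed compact subset of $\Omega$, the coefficients sum to $1$. Subtracting a nearby value of $\phi$ before differentiating gives

$$|\nabla\Phi|\le C\log^3N,\qquad|\nabla^2\Phi|\le CL^{-1}\log^3N. \tag{19}$$

*Step 4: its gradient lies in $H$ with a margin.* Let $x$ be a regular point of a fixed compact subset of $\Omega$, and put $q=\nabla\Phi(Nx)$. We claim that, for large $N$,

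$$q+e\in H(x,z_N)\qquad\text{whenever }|e|\le\gamma/2. \tag{20}$$

If not, the segment from $p^0=\nabla\varphi^0(x)$ to $q+e$ contains a point $p$ with $\operatorname{dist}(z_N,W(x,p))=\eta$. Take $j,v$ from Lemma 4. By (12) and (18),

$$\phi_{k+v}-\phi_k\le p\cdot v-\gamma|v|+C\log^3N\qquad(|k-Nx|\le2L).$$

Average this with the coefficients defining $\Phi(Nx)$. The left side becomes $\Phi(Nx+v)-\Phi(Nx)$, which is $q\cdot v+o(1)$ by (19). Since $|v|\ge N^{1/500}$, we obtain

$$(q+e)\cdot v<p\cdot v.$$

Comparing (12) with (11) instead gives

$$p^0\cdot v+o(|v|)\le p\cdot v-\kappa|v|+C\log N,$$

so $p^0\cdot v<p\cdot v$. These two strict inequalities are incompatible, because $p$ lies between $p^0$ and $q+e$. This proves (20).

*Step 5: passage to the limit.* Put $\tau=t_2/(1+\sigma^2/2)<1$. By (20) and Lemma 1(b), $\tau z_0\notin W(x,q)$. Hence $\psi_N(x)=\Phi(Nx)/N$ satisfies

$$\operatorname{dist}(z_0,W(x,\nabla\psi_N(x)))\ge(1-\tau)m(z_0)>0 \tag{21}$$

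at the regular points of each compact subset of $\Omega$, for large $N$.

At these points Lemma 1(a) gives $|\nabla\psi_N|\le C+\sum_s\big|\log|b_s|\big|$, which is square integrable by (T). The other points form a set of area $O(\eta)$, on which (19) applies. Thus a subsequence of $\nabla\psi_N$ converges weakly in $L^2_{\rm loc}(\Omega)$ to a gradient $\nabla\psi$.

Condition (21) is closed and convex in the gradient, and almost every point is regular for large $N$. By Mazur's lemma, $\psi$ satisfies (21) almost everywhere. Lemma 5 gives $z_0\notin K$, a contradiction.

Finally, every nonzero point of $K$ lies between two opposite outer points. Together with (a), this proves the convergence of the convex hulls. If $K=\{0\}$, (a) alone suffices. ∎

### 3.4. *Genericity*

*Proof of Theorem 1(c).* Condition (T) is unchanged in case (i), and persists in case (ii) when $\varepsilon$ is small. For (G) we use fractional moments, following Aizenman and Molchanov [1].

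Fix $N$ and condition on the variables belonging to all other levels. In both cases the nodal values are then constants plus $\delta_N\xi_{N,j,k}$. Fix $z$ and $S=\{s_1,\dots,s_r\}$, and put $P_i=\partial_{s_1}\cdots\partial_{s_i}P$, with $P_0=P$. We may assume that $P_r$ is not the zero polynomial in the nodal values. Then almost surely no $P_i$ vanishes, and

$$P_{i-1}/P_i=\delta_N\xi_{s_i}+y_i,$$

where $y_i$ does not depend on $\xi_{s_1},\dots,\xi_{s_i}$. For every complex $y$, $\mathbb E|\xi+y|^{-1/2}\le2$. Integrating successively in $\xi_{s_1},\dots,\xi_{s_r}$ gives

$$\mathbb E\,|\partial_SP/P|^{1/2}\le(2\delta_N^{-1/2})^{|S|}.$$

By Markov's inequality, for a fixed radius the probability that (9) fails for some $S$ is at most

$$C\Big[\big(1+2\delta_N^{-1/2}e^{-\log^3N}\big)^{2|\Lambda_N|}-1\Big].$$

This is summable in $N$. The Borel–Cantelli lemma, applied for each integer radius, proves (G). ∎

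## 4. GENERAL ALGORITHM

Theorem 1 leads to the following procedure, which involves neither $N$ nor any eigenvalue of $B_N$.

[A] Determine $K$ by bisection along rays of the first quadrant. A point $z$ lies outside $K$ exactly when some $\varphi\in C^1(\mathbb R^2)$ satisfies

$$\nabla\varphi(x)\in H(x,z)\qquad\text{for all }x\in\bar\Omega .$$

By Lemma 1(d), this is a convex feasibility problem.

[B] Compute

$$\omega_m=\frac2{1+b_m},\qquad b_m=\max_{\mu\in K}\frac{|\operatorname{Im}\mu|}{(1-(\operatorname{Re}\mu)^2)^{1/2}}. \tag{22}$$

[C] Minimize over $]0,\omega_m[$ the function

$$\rho_\infty(\omega)=\max_{\mu\in K}R(\omega,\mu). \tag{23}$$

The minimum can be approached arbitrarily closely by applying the algorithm of [13] to a sufficiently dense finite subset of $K$.

**THEOREM 2.** (a) *For every $C^1$ field and $0<\omega<2$, $\limsup_N\rho(\mathscr L_\omega)\le\rho_\infty(\omega)$. In particular, each $\omega\in\,]0,\omega_m[$ gives convergence on all sufficiently fine grids.*

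(b) *Under* (T) *and* (G), *and so almost surely in both cases of Theorem* 1(c),

$$\rho(\mathscr L_\omega)\longrightarrow\rho_\infty(\omega)\qquad\text{uniformly for }0<\omega<2 .$$

*The upper end of the convergence interval tends to $\omega_m$. The optimal spectral radius tends to $\min\rho_\infty$, and every limit point of the optimal factors minimizes $\rho_\infty$.*

*Proof.* The function $R$ is uniformly continuous for $0\le\omega\le2$ and bounded $\mu$. The quotient in (22) is continuous near the convex hull of $K$, since $4c<1$. Both have convex sublevel sets in $\mu$, so their maxima over a set depend only on its convex hull. Parts (a) and (b) now follow from the corresponding parts of Theorem 1 and the facts recalled at (3). The assertions about minima follow from uniform convergence. ∎

## 5. MODEL FLOWS

### 5.1. *Validity of Frozen Coefficients*

Suppose $|U_1|,|U_2|\le u<1$ on $\bar\Omega$. Then $\Sigma$ is real, and (7) defines the field

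$$g=(\operatorname{artanh}U_1,\operatorname{artanh}U_2).$$

**COROLLARY.** *In this case $K=\Sigma$ if and only if $g$ is a gradient in $\Omega$. For every closed polygon $\Gamma\subset\Omega$ of length $|\Gamma|>0$, the set $K$ contains $i\beta_\Gamma$, where*

$$\beta_\Gamma=2c\,(1-u^2)^{1/2}\,\frac1{|\Gamma|}\left|\oint_\Gamma g\cdot dx\right|. \tag{24}$$

*Proof.* We have $W(x,g(x))=\Sigma(x)$. If $g$ is a gradient, Lemma 5 therefore gives $K=\Sigma$.

For any $\varphi$, there is a point of $\Gamma$ where $|\nabla\varphi-g|\ge|\oint_\Gamma g\cdot dx|/|\Gamma|$. By (5), the intersection of $W(x,p)$ with the imaginary axis has half-length

$$2c\sum_j(1-U_j^2)^{1/2}|\sinh(p_j-g_j)|\ge2c(1-u^2)^{1/2}|p-g|.$$

This proves $i\beta_\Gamma\in K$. If $g$ is not a gradient, some $\beta_\Gamma$ is positive, and $K\ne\Sigma$. ∎

If the flow also has a stagnation point, then $\Sigma=[-4c,4c]$. The optimal factor for this set is

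$$\omega_f=\frac2{1+(1-16c^2)^{1/2}} .$$

As $a\to\infty$ we have $\omega_f\to2$, whereas $\omega_m\le2/(1+\beta_\Gamma)$. If $g$ has nonzero circulation and $a$ is large enough, then under (G) the factor $\omega_f$ gives divergence on all sufficiently fine grids.

### 5.2. *A Cellular Vortex*

In the unit square take the incompressible field

$$U_1=u\sin\pi x_1\cos\pi x_2,\qquad U_2=-u\cos\pi x_1\sin\pi x_2,\qquad u>0,\ u\ne1.$$

It satisfies (T). We show that

$$\max_{\mu\in K}\operatorname{Im}\mu=2cu,\qquad 2icu\in K. \tag{25}$$

Since $|U_1|+|U_2|\le u$, the choice $\varphi=0$ gives the upper bound.

Equality $|U_1|+|U_2|=u$ holds on the square $\Gamma$ joining the midpoints of the four sides. Orient $\Gamma$ so that its sides have directions $(\epsilon_1,\epsilon_2)$, where $\epsilon_j=\operatorname{sgn}U_j$. For any $\varphi$ we have $\oint_\Gamma d\varphi=0$, so $p=\nabla\varphi$ satisfies $\epsilon_1p_1+\epsilon_2p_2\le0$ at an interior point of some side. There

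$$\sum_j|\sinh p_j-U_j\cosh p_j|\ge\sum_j|U_j|\cosh p_j-\sum_j\sinh(\epsilon_jp_j)\ge u,$$

which proves (25).

For comparison, the largest imaginary part in $\Sigma$ is $0$ when $u<1$, and $2c(u^2-1)^{1/2}$ when $u>1$. Freezing thus predicts the height of $K$ well at large cell Reynolds numbers and misses it entirely at small ones.

For example, take $u=0.9$ and $a=10$, so that $c=10/41$. Frozen coefficients give $\omega_f=1.64$ and predict the spectral radius $0.64$. From (3), (22) and (25) we find instead

$$\omega_m\le82/59<1.39,\qquad\rho_\infty(1.64)>1.53 .$$

By Theorem 2, these are almost surely bounds for the true limits when the nodal velocities carry the errors of Theorem 1(c)(i), although those errors are smaller than every power of the mesh size.

## 6. CONCLUSION

For the scheme (2), under (T) and (G), the set $K$ supplies in the fine-grid limit the spectral information required by the algorithms of [13, 17]. It is determined by the velocity field and the parameter $a$ through a convex feasibility problem. Without these conditions it still gives a safe interval of relaxation factors and an upper bound for the limiting spectral radius.

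We have not estimated how fine the grid must be, and the spectral radius describes only the eventual behavior of the iteration. We also leave open which fields, if any, satisfy (T) and fail to attain the limit when their exact nodal values are used.
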